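# RIGIDITY AND STABILITY OF NATURALLY QUASICONVEX CONSTRAINTS WITH THIN CONES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Call a closed convex cone $K$ in a Banach space *thin* if it has empty interior in the space and in every closed hyperplane containing it. Let $g$ be a $K$-continuous, naturally quasi-$K$-convex mapping on an open convex subset of a weakly Lindelöf (for instance, separable or reflexive) Banach space. Suppose that $g(x)\le_K b$ is solvable for a nonempty open set of vectors $b$. We prove that, if $K$ is thin, then $g$ is the quotient of a $K$-convex mapping by a positive affine function. It follows that, among cones other than the whole space, the Robinson–Ursescu theorem holds for this class of mappings exactly for the thin ones. For thin cones we also prove that a semi-infinite system of such constraints is Lipschitz stable, provided that it stays solvable under small changes of the right-hand side. Here the decision set is bounded, closed and convex, and the data are bounded, continuous in the index and defined on a uniform neighborhood of that set.

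**Key words:** *natural quasiconvexity, projective convexity, Robinson–Ursescu theorem, semi-infinite vector optimization, feasible set mapping*

**Mathematics Subject Classification:** *90C29; 90C34; 49K40; 26B25*

## 1 Introduction

Much of the theory of semi-infinite optimization concerns the behavior of a problem under changes of its data; see [7] for the linear case. For convex constraints the central fact is the theorem of Robinson [10] and Ursescu [14]. If a system is solvable for all nearby right-hand sides, then its solutions depend on the right-hand side in a Lipschitz manner.

Fan et al. [6] proved the density of stable problems in convex semi-infinite vector optimization. Long et al. [8] asked how far convexity and continuity can be relaxed. They allowed an arbitrary closed convex constraint cone $K$ in a Banach space, and replaced convexity by the natural quasiconvexity of Tanaka [13]. Their argument passes through the assertion [8, Lemma 3.4] that the feasible set mapping is lower semicontinuous at every feasible system. This assertion fails even in the presence of a Slater point (Example 2.5). Two questions therefore remain. When is a naturally quasiconvex system stable? And how much larger than the convex class is the naturally quasiconvex class?

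Earlier answers to the second question are of two kinds. For $K=\{0\}$, a naturally quasiconvex mapping sends segments into segments. Shiffman [11] and Artstein-Avidan et al. [2] showed that injective segment preserving mappings in dimension at least two are fractional linear. Páles [9] obtained a version for general linear spaces and noncollinear range. In the presence of inequalities, Debreu and Koopmans [4] and Crouzeix and Lindberg [3] showed that quasiconvexity of an additively separable sum of nonconstant functions forces all but one of them to be convex. Ararat et al. [1] used this approach to prove that naturally quasiconvex conditional risk measures on $L^p$ are convex, under continuity and locality conditions. These results rely on a decomposition of the mapping into independent parts.

We show that the geometry of the cone can replace such a decomposition. Let $K$ be thin, as are the positive cones of $c_0$, $\ell_p$ and $L^p[0,1]$ for $1\le p<\infty$. Let $g$ be $K$-continuous and naturally quasi-$K$-convex on an open convex subset $\Omega$ of a weakly Lindelöf Banach space. Our main result, Theorem 3.4, states that
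$$\operatorname{int}(g(\Omega)+K)\neq\emptyset\quad\Longrightarrow\quad g=\frac{\text{a $K$-convex mapping}}{\text{a positive affine function}} .$$
No differentiability, injectivity or locality is assumed. If $\Omega$ is the whole space, then $g$ itself is $K$-convex. Theorem 4.2 shows that, for $K\ne Z$, thinness is necessary and sufficient both for this representation and for the Robinson–Ursescu theorem in this class.

The main difficulty arises when $K$ spans the space, so that the system contains no equation to which projective geometry applies. In that case there are positive functionals of norm one that tend weak\* to zero. In the limit, the corresponding scalarizations behave like a function $a(x)s$ of one additional variable $s$. We prove that $1/a$ is the required denominator.

Section 2 collects definitions and known tools. Section 3 proves the representation theorem. Section 4 characterizes the cones and treats semi-infinite problems.

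## 2 Preliminaries

Throughout, $X$ and $Z$ are real Banach spaces, $\Omega\subset X$ is nonempty, open and convex, and $K\ne Z$ is a closed convex cone in $Z$. We write $z\le_K z'$ if $z'-z\in K$. Balls $B(x,r)$ are closed and have positive radius, $B_Z$ is the unit ball of $Z$, and $c^+=\max\{c,0\}$.

Let $K^*$ be the cone of continuous linear functionals that are nonnegative on $K$, and put $S=\{\lambda\in K^*:\|\lambda\|=1\}$. By separation,
$$z\in K\iff\inf_{\lambda\in S}\lambda(z)\ge0,\qquad z\in\operatorname{int}K\iff\inf_{\lambda\in S}\lambda(z)>0.\tag{2.1}$$

The space $X$ is *weakly Lindelöf* if every weakly open cover of $X$ has a countable subcover. All weakly compactly generated spaces have this property [12]. They include separable spaces, reflexive spaces and $L^1$ of a probability measure.

**Definition 2.1.** A mapping $g:\Omega\to Z$ is *$K$-lower semicontinuous* if, for each $x\in\Omega$ and $\varepsilon>0$, we have $g(y)\in g(x)+\varepsilon B_Z+K$ for all $y$ near $x$. It is *$K$-continuous* if both $g$ and $-g$ are $K$-lower semicontinuous.

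Every norm continuous mapping is $K$-continuous.

**Definition 2.2.** Write $x_\tau=(1-\tau)x+\tau y$. A mapping $g:\Omega\to Z$ is called

(i) *naturally quasi-$K$-convex* [13] if for all $x,y\in\Omega$ and $\tau\in[0,1]$ there is $\theta\in[0,1]$ with
$$g(x_\tau)\le_K(1-\theta)g(x)+\theta g(y);\tag{2.2}$$

(ii) *$K$-convex* if (2.2) always holds with $\theta=\tau$;

(iii) *projectively $K$-convex* if $\ell g$ is $K$-convex for some continuous affine function $\ell$ that is positive on $\Omega$.

We call any $\theta$ satisfying (2.2) a *weight of $y$ at $x_\tau$*, and we call $\ell$ a *denominator* of $g$.

**Remark 2.3.** Condition (iii) says that (2.2) holds with
$$\theta=\tau\,\ell(y)/\ell(x_\tau).\tag{2.3}$$
Hence (ii) implies (iii), and (iii) implies (i). Under (iii), every translate $g-b$ has the same denominator. Also $g(A)+K$ is convex for each convex $A\subset\Omega$, because (2.3) runs through $[0,1]$ as $\tau$ does.

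For a naturally quasi-$K$-convex $g$ we put
$$\mathcal F=\{\lambda\circ g+c:\ \lambda\in K^*,\ c\in\mathbb R\}.$$
This is a convex cone of quasiconvex functions. A weight $\theta$ satisfies $k(x_\tau)\le(1-\theta)k(x)+\theta k(y)$ for all $k\in\mathcal F$ simultaneously. If $g$ is $K$-lower semicontinuous, then every $k\in\mathcal F$ is lower semicontinuous.

**Definition 2.4.** The cone $K$ is *thin* if it has empty interior in $Z$ and empty interior relative to every closed hyperplane that contains it.

In particular, $K$ is thin if it has empty interior and $K-K=Z$. It is also thin if it lies in a closed subspace of codimension two.

**Example 2.5.** Let $X=Z=\mathbb R$, $K=\mathbb R_+$, $A=[-1,1]$ and $g(x)=\min\{x,0\}$. Then $g$ is continuous and naturally quasi-$K$-convex, and $g(-1)<0$. The set $\{x\in A:g(x)\le b\}$ equals $A$ for $b=0$ and $[-1,-1/n]$ for $b=-1/n$. Thus the lower semicontinuity asserted in [8, Lemma 3.4] fails.

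We use three known results.

**Lemma 2.6** ([5]). *Let $D\subset X$ be closed, let $\Phi:D\to\mathbb R$ be lower semicontinuous and bounded below, and let $x_0\in D$ and $\eta>0$. Then there is $u\in D$ such that $\Phi(u)+\eta\|u-x_0\|\le\Phi(x_0)$ and $\Phi(x)\ge\Phi(u)-\eta\|x-u\|$ for all $x\in D$.*

**Lemma 2.7** ([2, Theorem 2.17]; see also [11]). *Let $U\subset\mathbb R^2$ be nonempty, open and convex. If $p:U\to\mathbb R^2$ is injective and maps segments onto segments, then $\ell p$ is affine for some affine function $\ell$ that is positive on $U$.*

**Lemma 2.8** ([10, 14]). *If a set-valued mapping between Banach spaces has a closed convex graph and an absorbing range, then its range is a neighborhood of $0$.*

Thin cones fall into two overlapping classes.

**Lemma 2.9.** *If $K$ is thin, then at least one of the following holds:*

(I) *$K\subset\ker P$ for a continuous linear surjection $P:Z\to\mathbb R^2$;*

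(II) *$0$ belongs to the weak\* closure of $S$.*

*Proof.* Let $H$ be the closed linear span of $K$, and suppose that (I) fails. Then $H$ has codimension at most one, so $K$ has empty interior in $H$. Let $S_H$ be the set of unit vectors in the dual cone of $K$ in $H^*$.

The weak\* closed convex hull of $S_H$ contains $0$. Otherwise some $e\in H$ would satisfy $\inf_{\nu\in S_H}\nu(e)>0$, and would be an interior point of $K$ in $H$. The dual cone in $H^*$ is pointed, so $0$ is an extreme point of this hull. By Milman's converse of the Krein–Milman theorem, $0$ lies in the weak\* closure of $S_H$.

Let $Q:Z\to H$ be a bounded projection. For $\nu\in S_H$, the functional $\nu\circ Q$ belongs to $K^*$ and has norm at least one. Normalizing these functionals gives (II). □

## 3 Projective Convexity of Naturally Quasiconvex Mappings

We begin with alternative (I). The following proposition is close to the results of [2, 9, 11], and we deduce it from Lemma 2.7.

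**Proposition 3.1.** *Assume (I). Let $g:\Omega\to Z$ be $K$-lower semicontinuous and naturally quasi-$K$-convex. If $P(g(\Omega))$ is not contained in a line, then $g$ is projectively $K$-convex.*

*Proof.* Put $p=P\circ g$. The components of $p$ and their negatives belong to $\mathcal F$, so $p$ is continuous. By (2.2), it maps each segment $[x,y]$ onto $[p(x),p(y)]$. Call a two-dimensional affine subspace $\Pi$ *good* if $p(\Omega\cap\Pi)$ is not contained in a line. Any two points with different images lie in a good plane.

We claim that $p$ is injective on $U=\Omega\cap\Pi$ when $\Pi$ is good. Suppose that $p(u)=p(v)=z$ with $u\ne v$ in $U$. The part of the line $uv$ inside $U$ is mapped into a line $m_0$ through $z$. The convex set $p(U)$ has interior points. So, for uncountably many lines $m\ne m_0$ through $z$, there is $y\in U$ with $p(y)\in m\setminus\{z\}$.

For such $m$ and $y$, the triangle $uvy$ is nondegenerate and is mapped into $m$. By continuity at $y$, it contains a nonempty open subset of $\Pi$ that is mapped into $m\setminus\{z\}$. This gives uncountably many disjoint open subsets of a plane, which is impossible. The claim follows. In particular, the fibers of $p$ are nowhere dense in $\Omega$.

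By Lemma 2.7, for each good $\Pi$ there is a positive affine function $\ell_\Pi$ on $\Omega\cap\Pi$ such that $\ell_\Pi p$ is affine. For $p(x)\ne p(y)$ put
$$r(x,y)=\frac{\|p(x_{1/2})-p(x)\|}{\|p(y)-p(x_{1/2})\|}.$$
Then $r(x,y)=\ell_\Pi(y)/\ell_\Pi(x)$ for every good $\Pi$ through $x$ and $y$. Hence $r$ is positive and continuous, and $r(x,y)r(y,x)=1$. Moreover,
$$r(x,y)\,r(y,v)=r(x,v)\tag{3.1}$$
if the three images are noncollinear. If they are distinct and collinear, (3.1) follows by factoring each term through a fourth point whose image is off their line.

Fix $u,u'$ with $p(u)\ne p(u')$. Define $\ell(x)=r(u,x)$ if $p(x)\ne p(u)$, and $\ell(x)=r(u,u')r(u',x)$ if $p(x)\ne p(u')$. By (3.1) the two definitions agree, so $\ell$ is positive and continuous on $\Omega$. By (3.1) and density, $r(x,y)=\ell(y)/\ell(x)$ whenever $p(x)\ne p(y)$. Thus $\ell$ is proportional to $\ell_\Pi$ on each good plane. By density again, $\ell$ is affine on every segment of $\Omega$.

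If $p(x)\ne p(y)$, applying $P$ to (2.2) shows that $\theta$ is given by (2.3). So, for $k\in\mathcal F$,
$$(\ell k)(x_\tau)\le(1-\tau)(\ell k)(x)+\tau(\ell k)(y).\tag{3.2}$$
If $p(x)=p(y)$, choose a line through $x$ in a good plane. On its intersection with $\Omega$, the function $\ell k$ is convex and hence continuous. Apply (3.2) to $x'$ and $y$, and let $x'\to x$ along this line. Lower semicontinuity at $x_\tau$ yields (3.2) for $x$ and $y$. By (2.1), $\ell g$ is $K$-convex. □

For alternative (II) we isolate a condition that will also survive uniform perturbations of $g$.

**Definition 3.2.** The mapping $g$ satisfies *condition (R)* if there are a ball $B_0\subset\Omega$, a nonempty bounded closed convex set $V\subset\Omega$, a vector $z_0\in Z$ and numbers $r,\gamma>0$ such that

(R1) $\sup\{\lambda(g(x)):\lambda\in S,\ x\in B_0\cup V\}<\infty$;

(R2) some $k_0\in\mathcal F$ satisfies $k_0\le0$ on $B_0$ and $k_0\ge1$ on $\{x\in\Omega:d(x,V)\le r\}$;

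(R3) $\inf_V\lambda\circ g<\lambda(z_0)-\gamma$ for every $\lambda\in S$.

**Proposition 3.3.** *Let $K$ be thin, and let $g:\Omega\to Z$ be $K$-lower semicontinuous and naturally quasi-$K$-convex. If $g$ satisfies (R), then $g$ is projectively $K$-convex.*

*Proof.* Suppose that (I) holds. If $P(g(\Omega))$ were contained in a line, some $\lambda$ with $\pm\lambda\in S$ would be constant on $g(\Omega)$. This contradicts (R3) applied to $\lambda$ and $-\lambda$. So Proposition 3.1 applies.

By Lemma 2.9 we may now assume (II). Fix an ultrafilter $\mathcal U$ on $S$ that converges weak\* to $0$. Put
$$f_\lambda=\gamma^{-1}(\lambda\circ g-\lambda(z_0))\in\mathcal F,\qquad E=\operatorname{conv}(B_0\cup V).$$
By (R1) and quasiconvexity, every member of $\mathcal F$ is bounded above on $E$. Moreover, there are $M>0$ and points $y_\lambda\in V$ such that
$$f_\lambda\le M\ \text{on }E,\qquad f_\lambda(y_\lambda)\le-1,\qquad \lim_{\mathcal U}f_\lambda(x)=0\quad(x\in\Omega).$$
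Let $o$ be the center of $B_0$. For $k\in\mathcal F$, let $k^*(x)=\lim_{\varepsilon\downarrow0}\sup_{B(x,\varepsilon)}k$. The proof has five steps.

**Step 1. A substitute for upper semicontinuity.** Let $x\in\Omega$. Suppose that $h\in\mathcal F$ and a ball $B\subset E$ satisfy $\sup_Bh<h(x)$. For $y\in B$, a weight $\theta$ of $y$ at $x_\tau$ satisfies
$$\theta\,\big(h(x)-\sup\nolimits_Bh\big)\le h(x)-h(x_\tau).$$
Since $h$ is lower semicontinuous, $\theta\to0$ as $\tau\downarrow0$, uniformly in $y\in B$. Hence
$$\limsup_{\tau\downarrow0}\ \sup_{(1-\tau)x+\tau B}k\le k(x)\qquad(k\in\mathcal F).\tag{3.3}$$

Apply this with $x=y_\mu$, $B=B_0$, $h=k_0$ and $k=f_\mu$. For each $\mu\in S$ we obtain a ball $B^\mu\subset E$ on which $f_\mu\le-1/2$.

Every $x\in\Omega$ satisfies $f_\mu(x)>-1/4$ for some $\mu$. So (3.3) holds at every $x$, with $B=B^\mu$. Taking the centers of the balls in (3.3), we obtain
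$$\text{for each }x\in\Omega\text{ there are }x^n\to x\text{ with }\limsup_nk^*(x^n)\le k(x)\text{ for all }k\in\mathcal F.\tag{3.4}$$

**Step 2. A point of uniform descent.** The set $D=\operatorname{conv}(\{o\}\cup V)\subset E$ is closed. Choose $c>0$ with $c\,d(o,V)<1$. Apply Lemma 2.6 on $D$ with
$$\Phi=k_0^++c\,d(\cdot,V),\qquad x_0=o,\qquad \eta=\frac{cr}{2\operatorname{diam}D}.$$
The resulting point $u$ has $k_0(u)<1$, so $d(u,V)>r$.

Put $e_\lambda=y_\lambda-u$. These vectors form a bounded set. For $0<\tau\le1$ we have $d(u+\tau e_\lambda,V)\le(1-\tau)d(u,V)$, and therefore
$$k_0^+(u+\tau e_\lambda)\ge k_0^+(u)+cr\tau/2.$$
Let $\theta$ be a weight of $y_\lambda$ at $u+\tau e_\lambda\in[u,y_\lambda]$. The left-hand side is at most $k_0^+(u)+\theta\sup_Vk_0$. Hence $\theta\ge c_1\tau$, where $c_1>0$ does not depend on $\lambda$ or $\tau$. It follows that $f_\lambda(u+\tau e_\lambda)\le|f_\lambda(u)|-c_1\tau$.

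On the convex set of pairs $(x,s)\in\Omega\times\mathbb R$ such that $x+se_\lambda\in\Omega$ for all $\lambda$, define
$$\varphi(x,s)=\lim_{\mathcal U}f_\lambda(x+se_\lambda)\in[-\infty,\infty].$$
This set contains $(x,s)$ for each $x\in\Omega$ and all small $|s|$. The function $\varphi$ is quasiconvex, $\varphi(x,0)=0$, and
$$\varphi(u,\tau)\le-c_1\tau\qquad(0<\tau\le1).\tag{3.5}$$
Define the rate of ascent in the opposite direction by
$$a(x)=\limsup_{s\downarrow0}\frac{\varphi^+(x,-s)}{s}\in[0,\infty].$$

**Step 3. The function $a$ is positive at one point and finite at one point.** Choose $\mu$ with $f_\mu(u)>-1/4$, and let $\hat x$ be the center of $B^\mu$. By lower semicontinuity there is $\beta\in(0,1)$ such that $x'=(1-\beta)u+\beta\hat x$ satisfies $f_\mu(x')>-1/4$. With $s=\tau(1-\beta)/\beta$,
$$x'=(1-\beta)(u+\tau e_\lambda)+\beta(\hat x-se_\lambda).$$
For small $\tau>0$ and all $\lambda$, the first point on the right lies in $E$ and the second in $B^\mu$. A weight $\theta$ of the second point at $x'$ therefore satisfies $-1/4<(1-\theta)M-\theta/2$. Thus $1-\theta>c_2:=1/(4M+2)$.

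By (3.5), $f_\lambda(u+\tau e_\lambda)<0$ for all $\lambda$ in some member of $\mathcal U$. For these $\lambda$,
$$f_\lambda(x')\le c_2f_\lambda(u+\tau e_\lambda)+f_\lambda^+(\hat x-se_\lambda).$$
Passing to the limit gives $-c_2\varphi(u,\tau)\le\varphi^+(\hat x,-s)$. Together with (3.5), this yields
$$c_1\le\limsup_{\tau\downarrow0}\frac{-\varphi(u,\tau)}{\tau}\le\frac{1-\beta}{\beta c_2}\,a(\hat x).\tag{3.6}$$
In particular, $a(\hat x)>0$.

Next, take a ball in $\Omega$ on which $k_0\ge1$. Apply Lemma 2.6 to $k_0$ on this ball, starting at its center. If $\eta$ is large, the resulting point $v$ is interior to the ball. So $k_0(v)\ge1$, and $k_0(x)\ge k_0(v)-\eta\|x-v\|$ for all $x$ near $v$.

Choose $t_0>0$ with $o-t_0e_\lambda\in B_0$ for all $\lambda$, and put $p_\lambda=(1-\tau)v+\tau(o-t_0e_\lambda)$. A weight $\theta$ of $o-t_0e_\lambda$ at $p_\lambda$ satisfies $k_0(p_\lambda)\le(1-\theta)k_0(v)$. Hence, for small $\tau$,
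$$\theta\le k_0(v)-k_0(p_\lambda)\le c_3\tau,$$
with $c_3$ independent of $\lambda$ and $\tau$. Therefore $f_\lambda(p_\lambda)\le|f_\lambda(v)|+c_3M\tau$.

The point $v-\frac12\tau t_0e_\lambda$ is the midpoint of $p_\lambda$ and $v-\tau(o-v)$, and the latter point does not depend on $\lambda$. Quasiconvexity gives $\varphi^+(v,-\tau t_0/2)\le c_3M\tau$. Thus $a(v)<\infty$.

**Step 4. A concave denominator.** Let $x_0,x_2\in\Omega$, $s_0,s_2\ge0$, $\tau\in[0,1]$, and
$$(x_1,s_1)=(1-\tau)(x_0,s_0)+\tau(x_2,s_2).$$
For $k\in\mathcal F$ and $\varepsilon>0$, the function
$$k+\varepsilon^{-1}f_\lambda^+=\max\{k,\ k+\varepsilon^{-1}f_\lambda\}$$
is quasiconvex. Evaluate it at the three collinear points $x_i-\varepsilon s_ie_\lambda$. Take the limit along $\mathcal U$, and then the upper limit as $\varepsilon\downarrow0$. Since $k$ is lower semicontinuous and the $e_\lambda$ are bounded,
$$k(x_1)+a(x_1)s_1\le\max_{i=0,2}\big(k^*(x_i)+a(x_i)s_i\big),\tag{3.7}$$
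with the convention $\infty\cdot0=0$.

Put $w=1/a:\Omega\to[0,\infty]$. Taking $k=0$ in (3.7) shows that $\{(x,s)\in\Omega\times\mathbb R:0\le s\le w(x)\}$ is convex. So $w$ is concave. By Step 3, $w(v)>0$ and $w(\hat x)<\infty$. Every segment in $\Omega$ can be prolonged within $\Omega$, so concavity gives $0<w<\infty$ everywhere.

Being concave and bounded below, $w$ is continuous. It has a continuous affine majorant, so it is bounded on bounded subsets of $\Omega$.

Now $a$ is continuous as well. Approximating $x_0$ and $x_2$ as in (3.4), we may replace $k^*$ by $k$ in (3.7). If $k(x_0),k(x_2)\le0$, take $s_i=-w(x_i)k(x_i)$ for $i=0,2$. Then (3.7) gives $w(x_1)k(x_1)\le-s_1$. We have proved that
$$wk\ \text{ is convex on }\{k\le0\}\ \text{ for every }k\in\mathcal F.\tag{3.8}$$

**Step 5. The denominator is affine.** Consider the convex set
$$G=\{(1-s)(y,0)+s(u,1):\ y\in\Omega,\ 0\le s<1\}.$$
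It contains $(x,s)$ for each $x\in\Omega$ and all small $s\ge0$. If $(x,s)\in G$ is represented as above, then $x+se_\lambda=(1-s)y+sy_\lambda$. Hence $\varphi\le0$ on $G$. Define
$$q(x,s)=-\lim_{\mathcal U}(wf_\lambda)(x+se_\lambda)\in[0,\infty]\qquad((x,s)\in G).$$

The function $q$ is concave. Indeed, fix two points of $G$ and $\varepsilon>0$. For all $\lambda$ in some member of $\mathcal U$, the function $f_\lambda-\varepsilon$ is negative at both corresponding points $x+se_\lambda$. Apply (3.8) to it, pass to the limit, and let $\varepsilon\downarrow0$. The error vanishes because $w$ is bounded on bounded sets.

Since $q(x,0)=0$, the limit $m(x)=\lim_{s\downarrow0}q(x,s)/s$ exists in $[0,\infty]$. Given $x,y\in\Omega$, write $x=(1-\tau)y'+\tau y$ with $y'\in\Omega$ and $0<\tau<1$. Concavity gives $q(x,\tau s)\ge\tau q(y,s)$, so $m(x)\ge m(y)$. Thus $m$ is constant.

By continuity of $w$,
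$$\lim_{s\downarrow0}\frac{\varphi(x,s)}s=-\frac m{w(x)}\qquad(x\in\Omega).\tag{3.9}$$
Since $a(\hat x)<\infty$ by Step 4, (3.6) shows that $0<m<\infty$.

Let $x_1$ be the midpoint of $x_0,x_2\in\Omega$, and write $w_i=w(x_i)$. Quasiconvexity gives, for small $\varepsilon>0$,
$$\varphi\Big(x_1,\varepsilon\frac{w_0+w_2}2\Big)\le\max\{\varphi(x_0,\varepsilon w_0),\ \varphi(x_2,\varepsilon w_2)\}.$$
Divide by $\varepsilon$ and use (3.9). We obtain $-m(w_0+w_2)/(2w_1)\le-m$, that is, $w_1\le(w_0+w_2)/2$. So the continuous concave function $w$ is affine.

Finally, let $k\in\mathcal F$ and $x_0,x_2\in\Omega$. Apply (3.8) to $k-\max\{k(x_0),k(x_2)\}$. Since $w$ is affine, $wk$ is convex on $[x_0,x_2]$. By (2.1), $wg$ is $K$-convex. □

We can now prove the main result.

**Theorem 3.4.** *Let $X$ be weakly Lindelöf and let $K$ be thin. Let $g:\Omega\to Z$ be $K$-continuous and naturally quasi-$K$-convex. If $g(\Omega)+K$ has nonempty interior, then $g$ is projectively $K$-convex.*

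*Proof.* Let $x\in\Omega$. Since $g(x)+K$ has empty interior, there is $x'\in\Omega$ with $g(x')\notin g(x)+K$. So some $k_x\in\mathcal F$ satisfies $k_x(x')<0$ and $k_x(x)>1$. By $K$-continuity there is a ball $B_x\subset\Omega$ about $x'$ on which $k_x\le0$ and on which the functions $\lambda\circ g$, $\lambda\in S$, are uniformly bounded above.

The point $x$ lies outside the closure of the convex set $\{k_x<1\}$. Hence there is a closed half-space $H_x$ that contains $x$ in its interior and has positive distance from that set.

The sets
$$\Omega_n=\{x\in\Omega:\ \|x\|\le n,\ d(x,X\setminus\Omega)\ge1/n,\ \lambda(g(x))\le n\ \text{for all }\lambda\in S\}$$
are bounded, closed and convex, and their union is $\Omega$. Each $\Omega_n$ is weakly closed, so it is covered by countably many of the weakly open sets $\operatorname{int}H_x$. Thus $\Omega$ is a countable union of sets of the form $V=\Omega_n\cap H_x$.

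By Baire's theorem in $Z$, for one such $V$ the closure of $g(V)+K$ contains a ball $z_0+2\gamma B_Z$. This gives (R3). Conditions (R1) and (R2) hold with $B_0=B_x$, $k_0=k_x$ and a small $r$. Proposition 3.3 completes the proof. □

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, if $\Omega=X$, then $g$ is $K$-convex.*

*Proof.* An affine function that is positive on $X$ is constant. □

**Remark 3.6.** Consider a probability space with $\sigma$-algebras $\mathcal G\subset\mathcal A$. Let $1\le p<\infty$, and suppose that $L^p(\mathcal G)$ is infinite-dimensional. By Corollary 3.5, a continuous naturally quasiconvex mapping $g:L^p(\mathcal A)\to L^p(\mathcal G)$ is convex whenever $g(x)\le b$ is solvable for a nonempty open set of $b$. Compared with the result of [1] on conditional risk measures, solvability takes the place of locality.

The next two examples show that neither $K$-continuity nor openness of the domain can be omitted from Theorem 3.4. In both, $Z=\ell_2$ and $K$ is its positive cone.

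**Example 3.7.** Let $\Omega=X=\ell_2$. Put $g(x)=x$ for $x\in-K$ and $g(x)=0$ otherwise. Then $g$ is $K$-lower semicontinuous, $g\le_K0$, and $g(X)+K=Z$. Inequality (2.2) holds with $\theta=\tau$ if both endpoints lie in $-K$. Otherwise it holds with all weight on an endpoint outside $-K$.

The first coordinate of $g$ is nonconstant and bounded above on $X$, so it is not convex. Any denominator would be constant, so $g$ is not projectively $K$-convex.

**Example 3.8.** On $\mathbb R\times(-K)$ put $g(s,y)=y/w(s)$, where $w(s)=1+s^2$. For a convex combination $(s_\tau,y_\tau)$ of $(s_0,y_0)$ and $(s_1,y_1)$,
$$g(s_\tau,y_\tau)\le_K\frac{(1-\tau)y_0+\tau y_1}{(1-\tau)w(s_0)+\tau w(s_1)}.$$
The right-hand side is a convex combination of the values at the endpoints. So $g$ is continuous and naturally quasi-$K$-convex, and its range plus $K$ is $Z$. A positive affine function on this domain does not depend on $s$, and $-1/w$ is not convex. Hence $g$ has no denominator.

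**Remark 3.9.** The weak Lindelöf property is used only to verify (R). By Proposition 3.1 it is unnecessary under (I). We do not know whether it is necessary in general.

## 4 Stability of the Feasible Set and Solution Mappings

In this section $T$ is a nonempty compact Hausdorff space, and $C(T,Z)$ carries the supremum norm. We first prove an error bound by an iteration of Lyusternik–Graves type. The denominator may depend on the index in an arbitrary way.

**Lemma 4.1.** *Let $A\subset\Omega$ be nonempty, bounded, closed and convex, with diameter $\Delta$. Let $\kappa\ge1$ and $\gamma>0$, and let $h:\Omega\times T\to Z$ be continuous in $t$. Assume that*

(i) *each $h(\cdot,t)$ is $K$-lower semicontinuous and projectively $K$-convex, with a denominator satisfying $\ell_t(y)\le\kappa\ell_t(x)$ for $x,y\in A$;*

(ii) *for each $z\in C(T,Z)$ with $\|z\|\le\gamma$ there are $y\in A$ and $e:T\to Z$ such that $h(y,t)\le_Kz(t)+e(t)$ and $\|e(t)\|\le\gamma/(2\kappa^2)$ for all $t$.*

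*Then $F=\{x\in A:h(x,t)\le_K0\ \text{for all }t\}$ is nonempty, and*
$$d(x,F)\le\frac{2\kappa\Delta}{\gamma}\,v(x)\quad(x\in A),\qquad\text{where }v(x)=\sup_{t\in T}d(h(x,t),-K).$$

*Proof.* Let $x\in A$ and $\alpha>v(x)$. There are a finite open cover $(U_i)$ of $T$ and vectors $z_i\in K$ such that $\|h(x,t)+z_i\|<\alpha$ on $U_i$. A partition of unity gives $\xi\in C(T,Z)$ with $\|\xi\|\le\alpha$ and $h(x,t)\le_K\xi(t)$.

Take $y$ and $e$ from (ii) for $z=-(\gamma/\alpha)\xi$. Put
$$\tau=\frac{\alpha}{\kappa(\alpha+\gamma)},\qquad x'=(1-\tau)x+\tau y,\qquad\theta_t=\frac{\tau\ell_t(y)}{\ell_t(x')}.$$
Then $\kappa^{-2}\le\theta_t(\alpha+\gamma)/\alpha\le1$, and
$$h(x',t)\le_K\Big(1-\theta_t\frac{\alpha+\gamma}{\alpha}\Big)\xi(t)+\theta_te(t).$$
Consequently,
$$v(x')\le(1-\kappa^{-2})\alpha+\frac{\alpha}{\alpha+\gamma}\cdot\frac{\gamma}{2\kappa^2}<\Big(1-\frac1{2\kappa^2}\Big)\alpha,\qquad\|x'-x\|\le\frac{\Delta\alpha}{\kappa\gamma}.$$
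Repeat this step with $x'$ and $(1-\frac1{2\kappa^2})\alpha$, and continue. The iterates converge to a point of $A$ within distance $2\kappa\Delta\alpha/\gamma$ of $x$. This point lies in $F$ by $K$-lower semicontinuity. Now let $\alpha\downarrow v(x)$. □

Call $g:\Omega\to Z$ *admissible* if $X$ is weakly Lindelöf, $g$ is $K$-continuous and naturally quasi-$K$-convex, and $g(\Omega)+K$ has nonempty interior. Put $F_g(b)=\{x\in\Omega:g(x)\le_Kb\}$.

**Theorem 4.2.** *For a closed convex cone $K\ne Z$, the following are equivalent:*

(a) *$K$ is thin.*

(b) *Every admissible mapping is projectively $K$-convex.*

(c) *For every admissible $g$, every $b_0\in\operatorname{int}(g(\Omega)+K)$ and every $x_0\in F_g(b_0)$, there is $\Lambda>0$ such that*
$$d(x,F_g(b))\le\Lambda\,d(b-g(x),K)\quad\text{for all }(x,b)\text{ near }(x_0,b_0).$$

(d) *For every admissible $g$, the mapping $F_g$ is lower semicontinuous on $\operatorname{int}(g(\Omega)+K)$.*

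*Proof.* (a)⇒(b) is Theorem 3.4.

(b)⇒(c). Let $\ell$ be a denominator of $g$. Choose a ball $A\subset\Omega$ about $x_0$ such that $\sup_A\ell\le2\inf_A\ell$. The mapping $H=\ell(g-b_0)$ is $K$-convex, and $H(x_0)\le_K0$.

For each $z\in Z$ there are $\varepsilon>0$ and $y\in\Omega$ with $H(y)\le_K\varepsilon\ell(y)z$. Moving a short way from $x_0$ toward $y$ shows that the convex set $H(A)+K$ is absorbing. The set $\{(x,z):x\in A,\ H(x)\le_Kz\}$ is closed and convex. By Lemma 2.8, $H(A)+K$ contains a ball $\gamma'B_Z$.

So, for each $z\in\gamma'B_Z$, the convex set $g(A)+K-b_0$ contains both $0$ and $z/\ell(y)$ for some $y\in A$. It therefore contains $2\gamma B_Z$, where $2\gamma=\gamma'/\sup_A\ell$. For $\|b-b_0\|\le\gamma$, apply Lemma 4.1 with $T$ a singleton, $h=g-b$ and $\kappa=2$.

(c)⇒(d). Taking $x=x_0$ gives $d(x_0,F_g(b))\le\Lambda\|b-b_0\|$.

(d)⇒(a). Suppose that $K$ is not thin. On $\Omega=X=\mathbb R$, put $\psi(x)=\min\{x,0\}+(x-1)^+$. Since $\psi$ is continuous and nondecreasing, $g(x)=\psi(x)z$ is continuous and naturally quasi-$K$-convex for every $z\in Z$.

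If $\operatorname{int}K\ne\emptyset$, take $z\in\operatorname{int}K$. Then $g(\mathbb R)+K=Z$. We have $F_g(0)=(-\infty,1]$, whereas $F_g(-\varepsilon z)=(-\infty,-\varepsilon]$ for $\varepsilon>0$.

Otherwise $K$ has an interior point $e$ relative to a closed hyperplane containing it. Take $z$ outside that hyperplane. Then $e\in\operatorname{int}(g(\mathbb R)+K)$. We have $F_g(e)=[0,1]$, whereas $F_g(e-\varepsilon z)=\{-\varepsilon\}$. In both cases (d) fails. □

We turn to semi-infinite problems. Let $A\subset X$ be nonempty, bounded, closed and convex, with diameter $\Delta$. Fix $\delta>0$, and put
$$\Omega=\{x\in X:d(x,A)<\delta\},\qquad\kappa=1+\Delta/\delta.$$
Let $\Theta$ consist of the pairs $\sigma=(g,b)$ such that

- $b\in C(T,Z)$, and $g:\Omega\times T\to Z$ is bounded and continuous in $t$;
- each $g(\cdot,t)$ is $K$-lower semicontinuous and naturally quasi-$K$-convex.

Define
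$$\rho(\sigma_1,\sigma_2)=\sup_{\Omega\times T}\|g_1-g_2\|+\|b_1-b_2\|,\qquad F(\sigma)=\{x\in A:\ g(x,t)\le_Kb(t)\ \text{for all }t\in T\}.$$
This follows the model of [8], except that $A$ need not be compact, while $g$ is defined near $A$ and is continuous in $t$.

**Theorem 4.3.** *Let $X$ be weakly Lindelöf and let $K$ be thin. Let $\bar\sigma=(\bar g,\bar b)\in\Theta$, with each $\bar g(\cdot,t)$ $K$-continuous. The following are equivalent:*

(i) *There is $\gamma>0$ such that $F(\bar g,b)\ne\emptyset$ for all $b\in C(T,Z)$ with $\|b-\bar b\|\le\gamma$.*

(ii) *$F(\bar\sigma)\ne\emptyset$, and $F$ is lower semicontinuous at $\bar\sigma$.*

(iii) *On a neighborhood of $\bar\sigma$ in $\Theta$, the mapping $F$ has nonempty values and is Lipschitz for the Hausdorff distance.*

*Under (i), the Lipschitz constant can be taken to be $2\kappa\Delta/\gamma$. Moreover, for every $(g,b)\in\Theta$ close enough to $\bar\sigma$, all the mappings $g(\cdot,t)$ are projectively $K$-convex.*

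*Proof.* The implications (iii)⇒(ii)⇒(i) are immediate. Assume (i).

Let $\ell$ be any positive continuous affine function on $\Omega$. For each $x\in A$, its linear part has norm at most $\ell(x)/\delta$. Hence $\ell(y)\le\kappa\ell(x)$ for $x,y\in A$. On $B(x,\delta/2)$, the ratio of any two values of $\ell$ is at most $3$.

Fix $t\in T$ and put $\bar h=\bar g(\cdot,t)-\bar b(t)$. All constants below are independent of $t$. Constant perturbations of $\bar b$ give $\gamma B_Z\subset\bar h(A)+K$. Thus $\Delta>0$ and
$$\inf_A\lambda\circ\bar h\le-\gamma\qquad(\lambda\in S).\tag{4.1}$$
By Theorem 3.4, $\bar h$ is projectively $K$-convex.

Let $M$ bound $\|\bar g-\bar b\|$ on $\Omega\times T$. For $x\in A$ and $y\in B(x,\delta/2)$, prolong $[x,y]$ in both directions to the boundary of that ball. The weights (2.3) on these segments satisfy $\theta\le3\tau$. Hence
$$|\lambda(\bar h(y))-\lambda(\bar h(x))|\le L\|y-x\|\quad(\lambda\in S),\qquad L=12M/\delta.\tag{4.2}$$

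Fix $x^*\in A$, and put
$$r=\min\Big\{\frac\delta4,\frac\gamma{16L}\Big\},\qquad\theta_0=\frac1\kappa\min\Big\{1,\frac r\Delta\Big\},\qquad\varepsilon=\min\Big\{\frac\gamma{16},\frac{\theta_0\gamma}2,\frac\gamma{2\kappa^2}\Big\}.$$
Let $\sigma=(g,b)\in\Theta$ satisfy $\rho(\sigma,\bar\sigma)<\varepsilon$. We verify (R) for $h=g(\cdot,t)-b(t)$, with $V=B(x^*,r)$. Condition (R1) holds because $h$ is bounded.

Since $\operatorname{int}K=\emptyset$, (2.1) gives $\lambda_0\in S$ with $\lambda_0(\bar h(x^*))>-\gamma/4$. By (4.1) there is $o\in A$ with $\lambda_0(\bar h(o))<-3\gamma/4$. By (4.2),
$$\lambda_0\circ h\ge-\frac{7\gamma}{16}\ \text{ on }B(x^*,2r),\qquad\lambda_0\circ h\le-\frac{9\gamma}{16}\ \text{ on }B_0=B(o,2r).$$
Adding a constant and rescaling gives (R2).

For each $y\in A$, the weight (2.3) along $[x^*,y]$ takes the value $\theta_0$ at some point $x\in V$. At that point, $\bar h(x)\le_K(1-\theta_0)\bar h(x^*)+\theta_0\bar h(y)$. With $z_0=(1-\theta_0)\bar h(x^*)$, inequality (4.1) yields
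$$\inf_V\lambda\circ h<\lambda(z_0)-\theta_0\gamma/2\qquad(\lambda\in S).$$
This is (R3). By Proposition 3.3, $h$ is projectively $K$-convex.

We have shown that assumption (i) of Lemma 4.1 holds for $g-b$. Assumption (ii) follows from the solvability hypothesis and $\rho(\sigma,\bar\sigma)<\gamma/(2\kappa^2)$. Hence $F(\sigma)\ne\emptyset$. For any $\sigma'\in\Theta$ and $x\in F(\sigma')$, the lemma gives
$$d(x,F(\sigma))\le\frac{2\kappa\Delta}\gamma\,\rho(\sigma,\sigma').$$
Interchanging $\sigma$ and $\sigma'$ within the $\varepsilon$-neighborhood of $\bar\sigma$ proves (iii). □

**Remark 4.4.** The perturbed constraints in Theorem 4.3 are only assumed to be $K$-lower semicontinuous. Their projective convexity is part of the conclusion. Thus every system near $\bar\sigma$ is equivalent to a convex system
$$\ell_t(x)\big(g(x,t)-b(t)\big)\le_K0,\qquad t\in T.$$

Finally, let $Y$ be a Banach space ordered by a closed convex cone $C$ with nonempty interior. For $f:A\to Y$ and $\sigma\in\Theta$, the weakly efficient solution set is
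$$\Gamma(f,\sigma)=\{x\in F(\sigma):\ f(x)-f(y)\notin\operatorname{int}C\ \text{for all }y\in F(\sigma)\}.$$
Theorem 4.3 supplies the lower semicontinuity needed in the closedness argument of [8, Theorem 4.2].

**Corollary 4.5.** *Assume the hypotheses of Theorem 4.3 and its condition (i). Let $f:A\to Y$ be $C$-continuous. If $f_n\to f$ uniformly, $\sigma_n\to\bar\sigma$ in $\Theta$, $x_n\in\Gamma(f_n,\sigma_n)$ and $x_n\to x$, then $x\in\Gamma(f,\bar\sigma)$.*

*Proof.* The set $F(\bar\sigma)$ is closed, so Theorem 4.3 gives $x\in F(\bar\sigma)$. Suppose that $f(x)-f(y)\in\operatorname{int}C$ for some $y\in F(\bar\sigma)$. By the same theorem there are $y_n\in F(\sigma_n)$ with $y_n\to y$. For each $\varepsilon>0$, $C$-continuity and uniform convergence give
$$f_n(x_n)-f_n(y_n)\in f(x)-f(y)+\varepsilon B_Y+C$$
for large $n$. For small $\varepsilon$ the right-hand side lies in $\operatorname{int}C$. This contradicts $x_n\in\Gamma(f_n,\sigma_n)$. □
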